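\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\I}{\mathcal{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PFS}{\mathrm{PFS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{claim}{Claim}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof That OCBA-type Algorithms\\ Converge Only Polynomially Fast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Wu and Zhou that, with a constant initial sample size $N_0$, the Optimal Computing Budget Allocation (OCBA) algorithm and two of its variants fail to reduce the probability of false selection (PFS) exponentially fast in the budget $T$. The proof rests on the strong law of large numbers and a birthday-problem inequality. It uses no normal sampling theory and treats the three algorithms together. Its conclusion is also stronger than the original one: $\PFS(T)\ge CT^{-(N_0-1)}$ for each algorithm and any number of designs. As a supplement, we show that this exponent is exact for two designs, and that the exact exponent for three or more designs is $(N_0-1)/2$.
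\end{abstract}

\section{Introduction}

When several system designs can be compared only through stochastic simulation, one has to decide how many runs each of them deserves. Fixed budget Ranking and Selection (R\&S) asks for a division of $T$ runs among $K$ designs that makes the probability of false selection (PFS) small. A standard answer is the Optimal Computing Budget Allocation (OCBA) algorithm of \cite{chen2000}, which samples every design $N_0$ times and then follows allocation fractions computed from the running sample means and variances. For normal samples, any positive fractions fixed in advance give an exponentially small PFS (see \cite{glynn2004}), and one might expect the same of OCBA.

Wu and Zhou showed that this expectation is wrong, first for two designs in \cite{wu2018wsc} and then in general in \cite{wu2018}. They considered OCBA together with a deterministic variant, OCBA-D, and a randomized variant, OCBA-R. Their main result, \cite[Theorem 3.1]{wu2018}, says that if $N_0$ does not depend on $T$, then for some constant $C>0$,
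\begin{align}
&\PFS(T)\ge CT^{-(K-1)(N_0-1)},\quad \forall T\ge KN_0, &&\text{for OCBA and OCBA-D}, \label{eq:wz1}\\
&-\lim_{T\to\infty}\frac1T\log\PFS(T)=0, &&\text{for OCBA-R}. \label{eq:wz2}
\end{align}
Their proof ``freezes'' $K-1$ designs by giving them tiny initial sample variances, so that one inferior design absorbs the budget. The probability of this scenario is estimated through three lemmas on the normal sample variance, two of which rely on the chi-square bounds of \cite{laurent2000}, and through the independence of the normal sample mean and variance. OCBA-R is handled with a different event and an additional limiting argument.

The freezing mechanism was later discussed informally in \cite{li2022}, whose theorems concern known variances. The closest recent work is that of Li and Wan \cite[Theorem 1]{li2026}. They prove that, with unknown normal variances, every consistent procedure tracking the optimal static allocation has a zero large deviations (LD) rate. Their argument changes the law of one inferior design to one with a high mean and a small variance, and applies the information inequality of \cite{kaufmann2016}. It covers many procedures, but its conclusion has the form \eqref{eq:wz2} and does not imply \eqref{eq:wz1}. Adapting it to the three algorithms above would also require their consistency and the convergence of their allocations, which have a lengthy proof of their own in \cite[Proposition 3.1]{wu2018}.

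Our aim is to prove both \eqref{eq:wz1} and \eqref{eq:wz2} without any of these tools. We keep the idea of freezing from \cite{wu2018}, along with its comparison of two allocation fractions. As in \cite{li2026}, only one design behaves atypically, although here it is the best one. That an unlucky start can cause the best design to be abandoned is familiar from the study of greedy procedures (see, e.g., \cite{li2023}). The contributions are the following.

\begin{enumerate}
\item We show that freezing results from a birthday coincidence: the first $N_0$ samples of the best design fall into the same one of $T$ small intervals. The probability of this is bounded in one line by convexity, and no auxiliary lemma is needed.
\item One event serves for all three algorithms. It removes the factor $K-1$ from the exponent in \eqref{eq:wz1} and strengthens \eqref{eq:wz2} to a polynomial bound.
\item As a supplement that plays no part in the main proof, we show that this construction, with the number of intervals suitably chosen, gives the exact polynomial exponent of the PFS.
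\end{enumerate}

Section \ref{sec2} fixes the notation. Section \ref{sec3} describes the algorithms and contains the complete proof of the main theorem. Section \ref{sec4} identifies the exact exponent, and Section \ref{sec5} concludes.

\section{Problem Formulation}\label{sec2}

Let $\I=\{1,\ldots,K\}$ be the set of designs, and let $X_{ir}$ be the output of the $r$th run of design $i$. These variables are defined for all $r\ge1$, whether or not the run is ever performed. We write
\[
\bar X_{i,n}:=\frac1n\sum_{r=1}^nX_{ir},\qquad
S_{i,n}^2:=\frac1{n-1}\sum_{r=1}^n(X_{ir}-\bar X_{i,n})^2 .
\]
Since $S_{i,n}^2$ is the average of $(X_{ir}-X_{ir'})^2/2$ over the pairs $r<r'\le n$, the standard deviation $S_{i,n}$ is at most the range of the $n$ samples. The setting is that of \cite{wu2018}.

\begin{assumption}\label{assump}
\quad
\begin{enumerate}
\item[(i)] There are $K\ge2$ designs, and their means $\mu_1,\ldots,\mu_K$ are distinct.
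\item[(ii)] The $X_{ir}$ are mutually independent, with $X_{ir}\sim\mathcal N(\mu_i,\sigma_i^2)$ and $\sigma_i>0$.
\end{enumerate}
\end{assumption}

We label the designs so that design 1 has the largest mean. For an algorithm run with budget $T$, $\PFS(T)$ is the probability that its output is not design 1. Almost surely, all sample variances are positive and no two designs ever have equal sample means, and we discard the exceptional null set.

\section{Analyzing OCBA-type Algorithms}\label{sec3}

\subsection{OCBA, OCBA-D, and OCBA-R}\label{sec3.1}

Given $N_0\ge2$ and $T\ge KN_0$, each algorithm samples every design $N_0$ times and then proceeds in iterations $\ell=0,1,\ldots$. At the start of an iteration, let $N_i$ be the number of runs that design $i$ has received, and put $\bar X_i:=\bar X_{i,N_i}$, $S_i:=S_{i,N_i}$ and $\hat b:=\arg\max_i\bar X_i$. The allocation fractions are $\hat\alpha_i:=\hat\beta_i/\sum_j\hat\beta_j$, where
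\begin{equation}\label{eq:beta}
\hat\beta_i:=\frac{S_i^2}{(\bar X_{\hat b}-\bar X_i)^2}\quad(i\ne\hat b),\qquad
\hat\beta_{\hat b}:=S_{\hat b}\sqrt{\sum_{i\ne\hat b}\hat\beta_i^2/S_i^2}.
\end{equation}
The algorithms differ in how they use these fractions.

\begin{enumerate}
\item \textbf{OCBA} has an increment $\Delta\ge1$ and a working budget $T'(\ell):=KN_0+(\ell+1)\Delta$. While $\sum_iN_i<T$ and $T'(\ell)\le T$, it raises each $N_i$ to $\max\{N_i,\lfloor\hat\alpha_iT'(\ell)\rfloor\}$.
\item \textbf{OCBA-D}, while $\sum_iN_i<T$, gives one run to a design that maximizes $\hat\alpha_i/N_i$.
\item \textbf{OCBA-R}, while $\sum_iN_i<T$, gives one run to a random design, which is $i$ with probability $\hat\alpha_i$. Concretely, it takes the least $i$ with $U(\ell)\le\hat\alpha_1+\cdots+\hat\alpha_i$, where the $U(\ell)$ are uniform on $(0,1)$ and independent of each other and of the samples.
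\end{enumerate}
On termination, each algorithm outputs the design with the largest sample mean.

\subsection{Convergence Analysis}\label{sec3.2}

\begin{theorem}\label{thm:main}
Under Assumption \ref{assump}, for every fixed $N_0\ge2$ there is a constant $C>0$, independent of $T$, such that OCBA, OCBA-D and OCBA-R all satisfy
\begin{equation}\label{eq:main}
\PFS(T)\ge CT^{-(N_0-1)},\qquad\forall T\ge KN_0.
\end{equation}
In particular, \eqref{eq:wz1} and \eqref{eq:wz2} hold for all three algorithms.
\end{theorem}

The scenario behind the proof is that the inferior designs behave typically, while the initial samples of design 1 are low and nearly equal. Design 1 then has a fraction of at most $1/T$, which is too small to earn it another run. We never need to know which competitor leads or where the rest of the budget goes.

\begin{proof}[Proof of Theorem \ref{thm:main}]
By the strong law of large numbers, $\bar X_{i,n}\to\mu_i$ and $S_{i,n}\to\sigma_i>0$ almost surely. Hence $\inf_n\bar X_{i,n}>-\infty$ and $\inf_{n\ge2}S_{i,n}>0$ almost surely, and we can fix $m\in\mathbb R$ and $s>0$, independent of $T$, such that
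\[
E_1:=\{\bar X_{i,n}>m\text{ and }S_{i,n}\ge s\text{ for all }i\ne1,\ n\ge N_0\}
\]
has probability at least $1/2$.

Cut $(m-s,m]$ into $T$ intervals of length $s/T$, and let $E_2$ be the event that the first $N_0$ samples of design 1 all fall into the same one of them. Let $p_k$ be the probability that $X_{11}$ falls into the $k$th interval. The sum $p:=\sum_kp_k=\P(m-s<X_{11}\le m)$ is positive and independent of $T$, and by convexity,
\begin{equation}\label{eq:birthday}
\P(E_2)=\sum_{k=1}^Tp_k^{N_0}\ge T\left(\frac pT\right)^{N_0}.
\end{equation}
Finally, $E_3:=\{U(\ell)>1/T\text{ for all }0\le\ell<T\}$ has probability $(1-1/T)^T\ge1/4$. (OCBA and OCBA-D simply ignore the $U(\ell)$.)

Suppose that $E_1$, $E_2$ and $E_3$ occur, and consider an iteration that starts with $N_1=N_0$. By $E_2$ we have $\bar X_1\le m$ and $S_1\le s/T$, so $E_1$ gives $\hat b\ne1$ and $S_{\hat b}\ge s$. Keeping only the term $i=1$ under the square root in \eqref{eq:beta}, we get
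\begin{equation}\label{eq:small}
\hat\alpha_1\le\frac{\hat\beta_1}{\hat\beta_{\hat b}}\le\frac{S_1}{S_{\hat b}}\le\frac1T.
\end{equation}
Design 1 therefore receives no run in this iteration:
\begin{itemize}
\item in OCBA, because $\hat\alpha_1T'(\ell)\le1<N_1$;
\item in OCBA-D, because $\hat\alpha_1/N_1<1/T<\sum_i\hat\alpha_i\big/\sum_iN_i\le\max_i\hat\alpha_i/N_i$;
\item in OCBA-R, because $U(\ell)>1/T\ge\hat\alpha_1$.
\end{itemize}
By induction, $N_1=N_0$ at termination. Then $\bar X_1\le m<\bar X_2$, and the selection is false. The three events are independent, so $\PFS(T)\ge\frac18p^{N_0}T^{-(N_0-1)}$, which is \eqref{eq:main}. This implies \eqref{eq:wz1} since $K-1\ge1$, and \eqref{eq:wz2} since $0\le-\log\PFS(T)=O(\log T)$.
\end{proof}

Two changes account for the brevity. First, the competitors only need \emph{some} lower bounds $m$ and $s$, and convergence alone supplies them. This replaces the tail estimates of \cite[Lemmas 3.1 and 3.2]{wu2018}, which serve there to control an event like $E_1$ for one design. Second, the coincidence $E_2$ makes the mean low and the variance small at the same time. Thus \eqref{eq:birthday}, the classical fact that shared birthdays are least likely when all days are equally probable, replaces both \cite[Lemma 3.3]{wu2018} and the independence of the sample mean and variance. The comparison with $S_1/S_{\hat b}$ in \eqref{eq:small} is the one used in \cite{wu2018}.

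The proof also shows that slow convergence has little to do with normality. Theorem \ref{thm:main} holds for any atomless distributions with finite variances, provided that the best design is unique and its distribution is unbounded below. Indeed, decreasing $m$ only enlarges $E_1$, so $m$ can be chosen with $p>0$, and nothing else changes.

\section{Characterizing the Polynomial Rate}\label{sec4}

It is natural to ask how much is lost by so simple an argument. When $K\ge3$, there is a third design with which design 1 can be compared, and fewer intervals suffice.

\begin{proposition}\label{prop:three}
In the setting of Theorem \ref{thm:main}, let $K\ge3$. Then all three algorithms satisfy $\PFS(T)\ge C'T^{-(N_0-1)/2}$ for all $T\ge KN_0$, where $C'>0$ is independent of $T$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:three}]
Repeat the preceding proof with $M:=\lceil\sqrt T\rceil$ intervals in the definition of $E_2$, so that $\P(E_2)\ge p^{N_0}M^{-(N_0-1)}$ and $S_1\le s/M$. In place of \eqref{eq:small}, take any $j\notin\{1,\hat b\}$. Since $\bar X_1\le m<\bar X_j<\bar X_{\hat b}$, we have
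$\hat\alpha_1\le\hat\beta_1/\hat\beta_j\le S_1^2/S_j^2\le1/T$. The rest is unchanged.
\end{proof}

The exponents cannot be improved any further.

\begin{theorem}\label{thm:exact}
Under Assumption \ref{assump}, with $N_0\ge2$ and $\Delta\ge1$ fixed, OCBA, OCBA-D and OCBA-R all satisfy
\[
-\lim_{T\to\infty}\frac{\log\PFS(T)}{\log T}=
\begin{cases}
N_0-1&\text{if }K=2,\\
(N_0-1)/2&\text{if }K\ge3.
\end{cases}
\]
\end{theorem}

The lower bounds on the PFS are Theorem \ref{thm:main} and Proposition \ref{prop:three}, and the matching upper bound is proved in Appendix \ref{app}. In contrast with the LD rate of a static allocation, this rate depends on neither the means nor the variances.

\section{Conclusion and Future Work}\label{sec5}

The slow convergence found by Wu and Zhou follows from a single coincidence among the initial samples of the best design, and this coincidence determines the polynomial exponent of the PFS for all three algorithms. We leave two questions open.
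\begin{enumerate}
\item \textbf{Leading constants.} Our constants may be very small. Sharp ones would help to locate the budget at which equal allocation overtakes OCBA.
\item \textbf{Tied inferior means.} The lower bounds allow such ties, but the upper bound in Theorem \ref{thm:exact} uses the distinctness of all the means.
\end{enumerate}

\appendix
\section{Proof of the Matching Upper Bound}\label{app}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Let $\kappa:=\min\{K-1,2\}$ and $\delta:=\min_{i\ne j}|\mu_i-\mu_j|$. Fix $\eta\in(0,1)$ and set
\[
u:=T^{-(1-\eta)/\kappa},\qquad a:=T^{-1+\eta/2},\qquad L:=\lceil(\log T)^2\rceil .
\]
Since $\eta$ is arbitrary, it suffices to show that $\PFS(T)=O(u^{N_0-1})$. Throughout, $T$ exceeds a sufficiently large nonrandom threshold. Let $G$ be the event that, for every design $i$,
\begin{enumerate}
\item[(i)] $S_{i,n}\ge u$ for all $n\ge N_0$;
\item[(ii)] $|X_{ir}|\le L/2$ for all $r\le T$;
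\item[(iii)] $|\bar X_{i,n}-\mu_i|\le\delta/4$ for all $n\ge L$.
\end{enumerate}
By the Gaussian tail bound and a union bound, the probability that (ii) or (iii) fails decays faster than any power of $T$. For (i), if $Y\sim\chi^2(d)$ and $x>0$, then Markov's inequality gives
\[
\P(Y\le dx)\le e^{d/2}\,\E e^{-Y/(2x)}=e^{d/2}(1+1/x)^{-d/2}\le(ex)^{d/2}.
\]
As $(n-1)S_{i,n}^2/\sigma_i^2\sim\chi^2(n-1)$, we obtain $\P(S_{i,n}<u)\le(\sqrt e\,u/\sigma_i)^{n-1}$. Summing over $n\ge N_0$ and $i$ shows that $\P(G^c)=O(u^{N_0-1})$.

Call design $i$ \emph{short} while $N_i<L$.

\begin{claim}\label{claim}
On $G$, in every iteration that starts with a short design, some short design $i$ has $\hat\alpha_i\ge a$.
\end{claim}

\begin{proof}[Proof of Claim \ref{claim}]
No design receives more than $T$ runs, so by (ii), all sample standard deviations and all differences of sample means are at most $L$. Put $w_i:=\hat\beta_i/S_i$, and let $j$ maximize $w_i$ over $i\ne\hat b$. By \eqref{eq:beta}, $w_{\hat b}^2=\sum_{i\ne\hat b}w_i^2$, so $w_j\le w_{\hat b}\le Kw_j$. Consequently,
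\[
\hat\alpha_i=\frac{S_iw_i}{\sum_kS_kw_k}\ge\frac{u}{K^2L}\cdot\frac{w_i}{w_j},\qquad\forall i\in\I.
\]
If $\hat b$ or $j$ is short, then its fraction is at least $u/(K^2L)$. Otherwise $K\ge3$, and (iii) gives $\bar X_{\hat b}-\bar X_j\ge\delta/2$, so that $w_j\le4L/\delta^2$. Any short design $i$ then has $w_i\ge u/L^2$, and hence $\hat\alpha_i\ge\delta^2u^2/(4K^2L^4)$. In both cases the fraction is at least a positive constant times $u^\kappa/L^4=T^{-1+\eta}/L^4$, and so exceeds $a$ for large $T$.
\end{proof}

Suppose now that $G$ occurs and the selection is false. By (iii), some design is short at termination. It was then short all along, so the claim applies in every iteration.

\begin{enumerate}
\item \textbf{OCBA.} Since $N_i\le T'(\ell)$ for all $i$, every iteration with $T'(\ell)<T/K$ is executed. More than $K$ of these have $T'(\ell)\ge T/(2K)$. In each of them, a short design is raised to at least $\lfloor aT/(2K)\rfloor\ge L$ runs. This can happen only once per design, which is a contradiction.

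\item \textbf{OCBA-D.} Some design ends with at least $T/K>N_0$ runs. When it was last chosen, its ratio $\hat\alpha_i/N_i$ was at most $1/(T/K-1)$. Some short design then had a ratio of at least $a/L>1/(T/K-1)$, which is again a contradiction.

\item \textbf{OCBA-R.} Let $F_\ell$ be the event that, in iteration $\ell$, the short designs have total fraction at least $a$ but none of them is sampled. Given the history before that iteration, and without conditioning on $G$, the probability of $F_\ell$ is at most $1-a$. Fix $KL+1$ disjoint blocks of $h:=\lfloor(T-KN_0)/(KL+1)\rfloor$ iterations each. At most $KL$ iterations sample a short design, so under our supposition $F_\ell$ occurs throughout some block. The probability of this is at most $(KL+1)e^{-ah}$, which decays faster than any power of $T$ because $ah\ge T^{\eta/3}$.
\end{enumerate}
Adding $\P(G^c)$ gives $\PFS(T)=O(u^{N_0-1})$ in each case.
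\end{proof}

\end{document}
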